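\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proofof}[1]{\par\smallskip\emph{Proof of #1.}}{\hfill$\blacksquare$\par\smallskip}

\newcommand{\real}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bfe}{\mathbf{e}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\LARGE \bf Differential positivity with a vanishing margin}
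\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pointwise test for strict differential positivity on a compact forward invariant set asks that a certain margin be positive. We study how fast this margin may vanish at fixed points before almost everywhere convergence is lost. Let the margin be positive away from fixed points and at least $\varphi(v)$ at small speeds $v$, with $\varphi$ concave and nondecreasing. If $\int_0^1 dv/\varphi(v)$ is finite and conal curves in the set have bounded length, then almost every trajectory whose limit set is interior has finite length. If the integral diverges and $\varphi(v)=O(v^\beta)$ for all $\beta<1$, then in each dimension $n\geq3$ there is a $C^\infty$ strongly monotone cooperative system on the unit cube, with this margin, in which a fraction of the initial conditions arbitrarily close to one spirals onto a circle of fixed points. In particular, generic quasiconvergence of strongly monotone flows cannot be improved to generic convergence by smoothness alone.
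\end{abstract}

\section{Introduction}

Differential positivity is the invariance of a field of cones under the linearized flow of a system $\dot x=f(x)$ \cite{FS}. On compact sets, Forni \cite{Forni} reduces its verification to the sign of one quantity: the least rate $\mu(x)$ at which the linearization pushes a boundary ray of the cone inward. We call $\mu$ the \emph{margin}. If $\mu>0$ on a compact forward invariant set, and conal curves leave that set in both directions, then almost every trajectory converges to a fixed point \cite[Theorems 3 and 4]{Forni}.

Results of this kind originate in the theory of monotone systems, where they come in two strengths. Hirsch proved that a typical bounded trajectory of a strongly monotone flow is \emph{quasiconvergent}, meaning that its limit set consists of fixed points \cite{Hirsch85,Hirsch88}. Typical convergence to a \emph{single} fixed point was obtained in \cite{Polacik,ST,Takac,EHS} under additional hypotheses, essentially strong positivity of the linearization at fixed points. For cone fields on globally orderable manifolds, generic and almost sure convergence are proved in \cite{NW,NWZ}, assuming uniform contraction of the cones. None of these convergence theorems applies to a cooperative system whose Jacobian vanishes on a curve of fixed points. There a trajectory might slow down forever without stopping.

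In this paper we show that such behavior can be typical, and we locate the threshold at which it appears. We replace $\mu>0$ by a bound $\mu\geq\varphi(|f|)$ near the fixed points, with $\varphi$ concave and nondecreasing. The relevant condition is
\begin{equation}
\label{eq:test}
\int_0^1\frac{dv}{\varphi(v)}<\infty \ .
\end{equation}
Under \eqref{eq:test} and a bound on the length of conal curves, almost every trajectory that accumulates only in the interior of the compact set converges (Theorem~\ref{thm:convergence}). If \eqref{eq:test} fails and $\varphi(v)=O(v^\beta)$ for all $\beta<1$, there are $C^\infty$ cooperative counterexamples in every dimension $n\geq3$ (Theorem~\ref{thm:example}). For instance, the bound $\mu\geq|f|\log^p(1/|f|)$, $p\geq0$, suffices exactly when $p>1$. The counterexamples are strongly monotone. We are not aware of an earlier smooth strongly monotone flow with an open set of bounded nonconvergent trajectories.

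The picture resembles that of gradient flows. There, bounded trajectories have finite length under the inequalities of {\L}ojasiewicz and Kurdyka \cite{Loj,Kurdyka}, while a smooth gradient flow may spiral onto a circle of critical points \cite[Chapter 1]{PdM}. We borrow the spiral from that example, and the use of a dominant rank one coupling from Smale \cite{Smale}. In the convergence proof no Lyapunov function is available. Its place is taken by a quantitative form of Hirsch's argument that exceptional points on an ordered arc are countable.

Section~\ref{sec:cones} fixes the setting. Section~\ref{sec:margin} relates the margin to the contraction of the cones. Section~\ref{sec:asymptotic} states the two theorems and proves the first. Section~\ref{sec:example} constructs the counterexample.

\section{Cone fields}
\label{sec:cones}

Let $\calX$ be a smooth Riemannian manifold of dimension $n\geq2$, and consider
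\[
\Sigma:\quad \dot x=f(x), \qquad f\in C^2,
\]
with flow $\psi_t$. Throughout, $\calC\subseteq\calX$ is compact and forward invariant. Its interior is also forward invariant, because $\psi_t$ is an open map. The $\omega$-limit set of $x$ is denoted by $\omega(x)$.

As in \cite{Forni}, a cone field consists of closed, convex, solid and pointed cones $\calK(x)\subseteq T_x\calX$, described by inequalities $K_i(x,\delta x)\geq0$. We take finitely many functions $K_i$, smooth for $\delta x\neq0$ and positively homogeneous of degree one in $\delta x$. Quadratic constraints take this form after division by $|\delta x|$.

The \emph{depth} $d_x(\delta x)$ is the signed distance from $\delta x$ to the boundary of $\calK(x)$, positive inside the cone. It is concave and positively homogeneous in $\delta x$. We assume that it is locally Lipschitz on $T\calX$, as is the case for smooth polyhedral and nondegenerate quadratic cone fields.

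A \emph{conal curve} is a piecewise $C^1$ curve with $\dot\gamma\in\calK(\gamma)$. It is \emph{strict} if all its one-sided derivatives lie in the interior of the cone. In place of the requirement of \cite[Theorem 4]{Forni} that conal curves leave $\calC$, we use its quantitative form.

\begin{assumption}
\label{as:length}
There is $L<\infty$ such that every conal curve contained in $\calC$ has length at most $L$.
\end{assumption}

Both forms hold for a constant cone on $\real^n$ and any compact set, since some linear function increases at least at unit rate along unit speed conal curves.

We write $x\ll y$ if a strict conal curve in $\inte\calC$ runs from $x$ to $y$. This relation is transitive. It is open, because strictness survives small $C^1$ perturbations of a curve. Under Assumption~\ref{as:length}, $x\ll x$ never holds.

\section{Differential positivity with a margin}
\label{sec:margin}

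\subsection{Geometric conditions}

The \emph{margin} of $\Sigma$ at $x$ is
\begin{equation}
\label{eq:mu}
\mu(x):=\min\ \partial K_i(x,\vartheta)
\begin{bmatrix} f(x)\\ \partial f(x)\vartheta\end{bmatrix},
\end{equation}
where the minimum is over all $i$ and all unit vectors $\vartheta\in\calK(x)$ with $K_i(x,\vartheta)=0$. It is lower semicontinuous. The conditions of \cite[Theorems 1 and 3]{Forni} read $\mu\geq0$ and $\mu>0$ on $\calC$, respectively. The next definition interpolates between them.

\begin{definition}
A \emph{gauge} is a continuous, concave, nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. We say that $\Sigma$ \emph{has margin $\varphi$ in $\calC$} if, for some $c_0>0$,
\begin{equation}
\label{eq:margin}
\mu(x)\geq\min\{\varphi(|f(x)|),\,c_0\}\qquad\forall x\in\calC \ .
\end{equation}
\end{definition}

Only the values of $\varphi$ near zero matter. A gauge is subadditive and $\varphi(v)/v$ is nonincreasing. In particular, $\varphi(v)/v$ is bounded away from zero on bounded intervals.

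\begin{example}
\emph{Cooperative systems.} Let $\calK(x)=\real^n_+$ and $K_i(x,\delta x)=\delta x_i$. If the off-diagonal entries of $\partial f(x)$ are nonnegative, then
\begin{equation}
\label{eq:coop}
\mu(x)=\min_{i\neq j}\partial_{x_j}f_i(x) \ .
\end{equation}
Thus \eqref{eq:margin} allows the couplings to fade as the system comes to rest.
\end{example}

\subsection{Contraction of the cones}

In this subsection and in Section~\ref{sec:proofs}, $\Sigma$ has margin $\varphi$ in $\calC$. We replace $\varphi$ by $\min\{\varphi,c_0\}$, which does not affect \eqref{eq:test}. Then $\varphi$ is bounded and $\mu\geq\varphi(|f|)$. Let $\Lambda\geq1$ bound the covariant derivative of $f$ on $\calC$. During one unit of time, the norm of a solution of the linearized equation changes by a factor of at most $e^\Lambda$. This applies in particular to $f(\psi_t(x))=\partial\psi_t(x)f(x)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

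\begin{lemma}
\label{lem:depth}
Let $x\in\inte\calC$ and $u\in\calK(x)$. Then $\partial\psi_t(x)u\in\calK(\psi_t(x))$ for all $t\geq0$, and
\begin{equation}
\label{eq:depth}
d_{\psi_1(x)}(\partial\psi_1(x)u)\geq c\,\varphi(|f(x)|)\,|\partial\psi_1(x)u| \ .
\end{equation}
\end{lemma}

\begin{proof}
Take $|u|=1$, and suppose first that $\varphi(|f(x)|)>0$. Let $z(t)$ be any parallel vector field along $\psi_t(x)$ with $|z|\leq1$. For $t\in[0,1]$ set
\[
y(t):=\partial\psi_t(x)u+\epsilon\,t\,z(t),\qquad \epsilon:=c_1\varphi(|f(x)|) \ .
\]
For small $c_1$ we have $|y|\geq e^{-\Lambda}/2$. Moreover, $y$ solves the linearized equation up to an error of norm at most $(1+\Lambda)\epsilon$. Hence, whenever $y(t)$ belongs to the cone and $K_i(\psi_t(x),y(t))=0$,
\[
\tfrac{d}{dt}K_i(\psi_t(x),y(t))\geq\tfrac12e^{-2\Lambda}\varphi(|f(x)|)-C\epsilon>0 \ ,
\]
provided that $c_1$ is small, uniformly in $x$. So $y$ cannot leave the cone. The choice $z=0$ gives invariance on $[0,1]$, and then for all times by iteration. Since $z(1)$ is arbitrary in the unit ball, the depth in \eqref{eq:depth} is at least $\epsilon$, which proves \eqref{eq:depth}.

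If $\varphi(|f(x)|)=0$, then $x$ is a fixed point and only invariance has to be shown. Either $f$ vanishes near $x$, and $\partial\psi_t(x)$ is the identity, or $x$ is a limit of points already treated, and invariance follows from the continuity of the depth.
\end{proof}

Since $\partial\psi_t(x)$ is invertible, it also maps interior vectors to interior vectors. Therefore $\psi_t$ preserves strict conal curves in $\inte\calC$ and the relation $\ll$.

Rather than the Hilbert metric \cite{Birkhoff}, we use Hopf's oscillation \cite{Hopf}, which is defined also for vectors outside the cone. Given $x\in\inte\calC$, $w\in\inte\calK(x)$ and an integer $k\geq0$, put
\[
w_k:=\partial\psi_k(x)w,\qquad f_k:=f(\psi_k(x)),\qquad v_k:=|f_k| \ ,
\]
and define $\Delta_k:=M_k-m_k$, where
\begin{align*}
M_k&:=\min\{r\in\real\,|\,rw_k-f_k\in\calK(\psi_k(x))\} \ ,\\
m_k&:=\max\{r\in\real\,|\,f_k-rw_k\in\calK(\psi_k(x))\} \ .
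\end{align*}

\begin{lemma}
\label{lem:osc}
If $f_k\notin\calK(\psi_k(x))\cup-\calK(\psi_k(x))$ for every $k$, then
\begin{equation}
\label{eq:osc}
0<\Delta_{k+1}\leq e^{-c\varphi(v_k)}\Delta_k,\qquad v_k\leq C\Delta_k|w_k| \ .
\end{equation}
\end{lemma}

\begin{proof}
The hypothesis gives $m_k<0<M_k$. The vectors $a:=M_kw_{k+1}-f_{k+1}$ and $b:=f_{k+1}-m_kw_{k+1}$ are images of cone vectors under $\partial\psi_1$. Let $\epsilon:=c\varphi(v_k)$ and $\hat w:=w_{k+1}/|w_{k+1}|$. By \eqref{eq:depth}, both $a-\epsilon|a|\hat w$ and $b-\epsilon|b|\hat w$ belong to the cone. Since $a+b=\Delta_kw_{k+1}$,
\[
\Delta_{k+1}\leq\Delta_k-\epsilon\,\frac{|a|+|b|}{|w_{k+1}|}\leq(1-\epsilon)\Delta_k \ .
\]
By pointedness and compactness, $|u|\leq C|u+u'|$ for any two vectors $u,u'$ of a cone based in $\calC$. Applying this to $\Delta_kw_k\pm f_k$ gives the second inequality.
\end{proof}

\section{Asymptotic behavior}
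\label{sec:asymptotic}

\subsection{The threshold for convergence}

\begin{theorem}
\label{thm:convergence}
Under Assumption~\ref{as:length}, let $\Sigma$ have margin $\varphi$ in the compact forward invariant set $\calC$, for a gauge that satisfies \eqref{eq:test}. Then, for almost every $x\in\calC$ such that $\omega(x)\subseteq\inte\calC$,
\[
\int_0^\infty|f(\psi_t(x))|\,dt<\infty \ ,
\]
and consequently $\psi_t(x)$ converges to a fixed point.
\end{theorem}

The condition on $\omega(x)$ holds for every $x\in\calC$ when $\psi_t(\calC)\subseteq\inte\calC$ for some $t>0$. Constant gauges correspond to the case $\mu>0$ of \cite{Forni}.

The next theorem shows that \eqref{eq:test} is needed even for the positive orthant. Recall that a flow is \emph{strongly monotone} if $x'-x\in\real^n_+\setminus\{0\}$ implies $\psi_t(x')-\psi_t(x)\in\inte\real^n_+$ for all $t>0$.

\begin{theorem}
\label{thm:example}
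Let $n\geq3$ and $\varepsilon>0$. Let $\varphi$ be a gauge for which \eqref{eq:test} fails and
\begin{equation}
\label{eq:growth}
\varphi(v)=O(v^\beta)\ \text{ as } v\to0,\ \text{ for every } \beta<1 \ .
\end{equation}
Then there are a $C^\infty$ vector field $f$, pointing strictly inward on the boundary of $\calC=[0,1]^n$, and a round $(n-2)$-sphere $\calZ\subseteq\inte\calC$ of fixed points, such that, for $\calK(x)=\real^n_+$:

\textbf{(a)} $\Sigma$ has margin $\varphi$ in $\calC$, $\mu>0$ on $\calC\setminus\calZ$, and $\mu\geq c\|\partial f\|$ on $\calC$ for some $c>0$;

\textbf{(b)} the flow is strongly monotone in $\calC$;

\textbf{(c)} all points of an open subset of $\calC$ of volume greater than $1-\varepsilon$ have the same $\omega$-limit set, a great circle of $\calZ$.
\end{theorem}

Among the gauges that satisfy \eqref{eq:growth}, and in each dimension $n\geq3$, \eqref{eq:test} is therefore necessary and sufficient for the conclusion of Theorem~\ref{thm:convergence} to hold for all systems. The gauges $v^\beta$ with $0<\beta<1$, and $v\log^p(1/v)$ with $p>1$, guarantee convergence. The gauges $Av$ and $Av\log(1/v)$ do not, however large $A$ is. We make no claim about the irregular gauges that violate both \eqref{eq:test} and \eqref{eq:growth}.

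\begin{remark}
Theorem~\ref{thm:example} does not extend to $n=2$, since bounded trajectories of planar cooperative systems converge \cite[Chapter 3]{Smith}. Nor can the open set in \textbf{(c)} have full measure. The trajectory from the upper corner of the cube decreases to an interior fixed point $x^*$, and by monotonicity $x^*$ attracts the whole box between these two points.
\end{remark}

The threshold also separates smooth from analytic systems.

\begin{corollary}
\label{cor:analytic}
Under Assumption~\ref{as:length}, let $\calX=\real^n$ and let $f$ be real analytic. Suppose that $\mu\geq c\|\partial f\|$ on $\calC$ for some $c>0$, and that $\mu>0$ at the points of $\calC$ where $f\neq0$. Then the conclusion of Theorem~\ref{thm:convergence} holds. For $n\geq3$ this statement is false with $C^\infty$ in place of real analytic.
\end{corollary}

\subsection{Proofs}
\label{sec:proofs}

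Lemma~\ref{lem:osc} bounds the speed only relative to $|w_k|$, for which we have no bound along an individual trajectory. The main step is to show that, nevertheless, a typical trajectory of infinite length would satisfy $v_k\leq C\Delta_k^{1/(2n+3)}$. We need two lemmas, both under Assumption~\ref{as:length}. The first is a finite length version of Hirsch's convergence criterion \cite{Hirsch85,Smith}.

\begin{lemma}
\label{lem:criterion}
The forward trajectory from $x\in\inte\calC$ has finite length if $f(\psi_t(x))\in\pm\calK(\psi_t(x))$ for some $t\geq0$, or if $\psi_s(x)\ll\psi_t(x)$ for some $s,t\geq0$.
\end{lemma}

\begin{proof}
In the first case the trajectory after time $t$ is, up to orientation, a conal curve in $\calC$.

In the second case $s\neq t$. Suppose that $T:=t-s>0$; the other sign is symmetric. Put $x_k:=\psi_{s+kT}(x)$. By openness, $x_0\ll\psi_{T+\tau}(x_0)$ for $|\tau|\leq\delta$, if $\delta>0$ is small. Hence, for any choice of $\tau_k\in\{0,\delta\}$, the points $\psi_{\tau_k}(x_k)$ form a chain for $\ll$, and their consecutive distances add up to at most $L$. Comparing the choice $\tau_k\equiv0$ with the two alternating choices gives $\sum_k\dist(x_k,\psi_\delta(x_k))<\infty$. In local coordinates $\psi_\delta(y)-y=\delta f(y)+O(\delta^2|f(y)|)$, uniformly on $\calC$. For small $\delta$ we conclude that $\sum_k|f(x_k)|<\infty$, so the length is finite.
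\end{proof}

For $\rho>0$, let $\calS_\rho$ be the set of points whose forward trajectory stays at distance at least $\rho$ from $\calX\setminus\calC$.

\begin{lemma}
\label{lem:ball}
Fix $\rho>0$. There is $c_*>0$ such that the following holds for all sufficiently small $v>0$. Let a strict conal curve in $\inte\calC$ run from $x^-$ to $x^+$, have length at least $v/(2\Lambda)$, and contain a point $x\in\calS_\rho$ with $|f(x)|\geq v$. Then there is a ball of radius $c_*v^2$, centered in $\calC$, all of whose points $y$ satisfy $\psi_1(x^-)\ll y\ll\psi_1(x^+)$.
\end{lemma}

\begin{proof}
By transitivity it suffices to treat a subarc that contains $x$ and has length $c_2v$, where $c_2\leq1/(2\Lambda)$ is chosen below. On this subarc $|f|\geq v/2$. For small $v$, its image $\gamma$ under $\psi_1$ lies well inside one of finitely many charts covering $\calC$. In these charts the coordinate norm $\|\cdot\|$ is comparable to the Riemannian norm and, for some $a\geq1$,
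\[
|d_y(u)-d_{y'}(u')|\leq a\,(\|y-y'\|\,\|u\|+\|u-u'\|) \ .
\]
By \eqref{eq:depth} and $\varphi(v/2)\geq cv$, we have $d_\gamma(\dot\gamma)\geq\epsilon\|\dot\gamma\|$ with $\epsilon:=c_3v\leq1$, where $c_3$ does not depend on $c_2$. The coordinate length $l$ of $\gamma$ is comparable to $c_2v$. Fix $c_2$ so that $al\leq\epsilon/16$.

Let $y_0$ and $y_1$ be the initial and final points of $\gamma$. Then $d_{y_0}(\dot\gamma)\geq\epsilon\|\dot\gamma\|/2$, and concavity and homogeneity give $d_{y_0}(y_1-y_0)\geq\epsilon l/2$. Suppose that
\[
\|y-\tfrac12(y_0+y_1)\|\leq\epsilon l/(8a) \ .
\]
The vectors $y-y_0$ and $y_1-y$ then have norm at most $l$ and depth at least $\epsilon l/8$ at $y_0$. At any point within distance $l$ of $y_0$ their depth is at least $\epsilon l/8-al^2>0$. The segments from $y_0$ to $y$ and from $y$ to $y_1$ are thus strict conal curves. For small $v$ they lie in $\inte\calC$, because $\psi_1(x)\in\calS_\rho$. Finally, $\epsilon l$ is comparable to $v^2$.
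\end{proof}

\begin{proofof}{Theorem~\ref{thm:convergence}}
[\textbf{(i)} reduction to a curve]
If $\omega(x)\subseteq\inte\calC$, then $\psi_k(x)\in\calS_{1/j}$ for some integers $k$ and $j$. Preimages of null sets under $\psi_k$ are null. It is therefore enough to prove, for fixed $\rho$, that the Borel set of points of $\calS_\rho$ with trajectories of infinite length is null. Cover $\inte\calC$ by countably many coordinate boxes whose first coordinate lines are strict conal curves. By Fubini's theorem, we may restrict to one such curve $\gamma:[0,1]\to\inte\calC$.

Let $N$ be the set of $p\in[0,1]$ such that $\gamma(p)\in\calS_\rho$ and the trajectory from $\gamma(p)$ has infinite length. We show that its measure $|N|$ is zero. Define $w_k(p)$, $v_k(p)$ and $\Delta_k(p)$ from $x=\gamma(p)$ and $w=\dot\gamma(p)$. These are continuous in $p$. By Lemma~\ref{lem:criterion}, the estimates \eqref{eq:osc} hold for all $p\in N$.

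[\textbf{(ii)} few points are fast after a large contraction]
Put $q:=2n+3$ and
\[
E(v):=\{p\in N\,|\,\exists k:\ \Delta_k(p)\leq v^q,\ v_k(p)\geq v\} \ .
\]
We claim that, for small $v$,
\begin{equation}
\label{eq:E}
|E(v)|\leq Cv \ .
\end{equation}
Divide $[0,1]$ into intervals of equal length $\eta\in[v^{2n+1}/2,\,v^{2n+1}]$. For each of these intervals $I$, the sets
\[
A_k:=\{p\in N\cap I\,|\,\Delta_k(p)\leq v^q\}
\]
increase with $k$. Discard the union of those $A_k$ that have measure at most $v\eta$. This removes measure at most $v\eta$ from $I$, and at most $v$ from $[0,1]$.

Call $I$ \emph{active} if it contains a point $p\in E(v)$ that was not discarded. In that case there is $k$ with $v_k(p)\geq v$ and $|A_k|>v\eta$. The curve $\psi_k(\gamma(I))$ must have length at least $v/(2\Lambda)$. Otherwise $|f|\geq v/2$ all along it, and by \eqref{eq:osc} its length is at least
\[
\int_{A_k}|w_k|\geq v\eta\,\frac{v}{2Cv^q}\geq\frac1{4C} \ ,
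\]
which is absurd for small $v$. Lemma~\ref{lem:ball} now gives a time $t_I$ and a ball $B_I$ of radius $c_*v^2$ such that
\[
\psi_{t_I}(\gamma(\min I))\ll y\ll\psi_{t_I}(\gamma(\max I))\qquad\forall y\in B_I \ .
\]

No point $y$ belongs to the balls of three active intervals $I<I'<I''$. Indeed, for every $p\in I'$ we would have
\[
\psi_{t_{I''}}(\gamma(p))\ll y\ll\psi_{t_I}(\gamma(p)) \ ,
\]
because $\max I\leq p\leq\min I''$. Lemma~\ref{lem:criterion} would give $N\cap I'=\emptyset$, although $I'$ is active.

Some set of at most $Cv^{-2n}$ points meets every ball of radius $c_*v^2$ centered in $\calC$. Hence there are at most $2Cv^{-2n}$ active intervals, of total length at most $2Cv$. This proves \eqref{eq:E}.

[\textbf{(iii)} summation]
By \eqref{eq:E} and the Borel--Cantelli lemma, for almost every $p\in N$ there is $j_0\geq0$ such that, for all $j\geq j_0$ and all $k$,
\begin{equation}
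\label{eq:slow}
\Delta_k\leq2^{-qj}\ \Rightarrow\ v_k<2^{-j} \ .
\end{equation}
Suppose that such a point $p$ exists. Infinite length means that $\sum_kv_k=\infty$. Thus $\sum_k\varphi(v_k)=\infty$, and $\Delta_k$ decreases to zero. Each set
\[
J_j:=\{k\,|\,2^{-q(j+1)}<\Delta_k\leq2^{-qj}\}
\]
is a finite interval of integers. By \eqref{eq:osc}, the sum of $c\varphi(v_k)$ over $J_j$, with the last index omitted, is at most $q\log2$. For $j\geq j_0$ and $k\in J_j$, \eqref{eq:slow} gives $v_k/\varphi(v_k)\leq2^{-j}/\varphi(2^{-j})$. Therefore
\[
\sum_{k\in J_j}v_k\leq2^{-j}+\frac{C\,2^{-j}}{\varphi(2^{-j})}
\leq2^{-j}+2C\!\int_{2^{-j-1}}^{2^{-j}}\frac{dv}{\varphi(v)} \ .
\]
Summing over $j\geq j_0$ and using \eqref{eq:test} gives $\sum_kv_k<\infty$, a contradiction. Hence $|N|=0$.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:analytic}}
The gradient inequality of {\L}ojasiewicz \cite{Loj} states that, near a zero of a real analytic function $V$, one has $|\nabla V|\geq c|V|^\theta$ for some $c>0$ and $\theta\in(\frac12,1)$. For $V=|f|^2$ we have $|\nabla V|\leq2\|\partial f\|\,|f|$. By compactness there is a single $\theta$ such that $\|\partial f\|\geq c|f|^{2\theta-1}$ in a neighborhood of the fixed points in $\calC$. On the rest of $\calC$, $\mu$ has a positive lower bound by lower semicontinuity. So $\Sigma$ has margin $cv^{2\theta-1}$, which satisfies \eqref{eq:test}. The last assertion follows from Theorem~\ref{thm:example} with $\varphi(v)=v$.
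\end{proofof}

\section{Extended example: a strongly monotone spiral}
\label{sec:example}

This section proves Theorem~\ref{thm:example}. Let $\bfe:=n^{-1/2}[1\ \dots\ 1]^T$ and $\Pi:=\bfe^\perp$. Write $x=y+s\bfe$ with $y\in\Pi$, and let $\calZ$ be the unit sphere of $\Pi$. We first work in $\real^n$ and pass to the unit cube at the end.

The vector field has two main terms. The first moves along a spiral in $\Pi$ and contracts at nearly the same rate in all directions, so it has little effect on the margin \eqref{eq:coop}. The second is parallel to $\bfe$, and its Jacobian has positive entries off $\calZ$. In the construction of \cite{Smale}, after reversing time, a term of this kind makes $\Pi$ repelling. Here we weaken it near the spiral until it cancels only half of the contraction along $\bfe$.

\subsection{The spiral and its speed}

Choose a unit vector $z\in\Pi$ with no zero coordinate, and a two-dimensional subspace $\Pi_0\subseteq\Pi$ containing it. Identify $\Pi_0$ isometrically with $\mathbb{C}$, so that $z$ corresponds to $1$. Fix $R$ with $R|z_i|\geq18$ for all $i$, and define
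\[
\Gamma(\ell):=(1+R/\ell)\,e^{\mathrm{i}\alpha(\ell)},\qquad\ell\geq1 \ ,
\]
where $\alpha$ is smooth, $\alpha=0$ on $[1,R]$, and $\alpha(\ell)=\ell-R$ for $\ell\geq R+1$. The curve starts radially and then winds onto the great circle $\calZ_0:=\calZ\cap\Pi_0$. Its derivatives are bounded, and $|\Gamma'|$ is bounded away from zero.

Let $N(\ell)$ be the orthonormal frame normal to $\Gamma$ formed by the unit normal in $\Pi_0$, a fixed orthonormal basis of $\Pi\cap\Pi_0^\perp$, and $\bfe$. We use the tubular coordinates
\begin{equation}
\label{eq:chart}
x=\Gamma(\ell)+N(\ell)\xi,\qquad\xi=(\xi',s)\in\real^{n-2}\times\real \ .
\end{equation}
If $\ell'-\ell$ exceeds a fixed positive number, then $|\Gamma(\ell)|-|\Gamma(\ell')|\geq c\ell^{-2}$. Together with the inverse function theorem, this shows that \eqref{eq:chart} is a chart on $\{\ell>2,\ |\xi|<c\ell^{-2}\}$ for small $c$. The chart and its inverse have bounded derivatives of every order.

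Multiplying $\varphi$ by a constant greater than one, we may assume that $\varphi(v)\geq v$ on $[0,1]$. Let $M\geq4$ be a parameter, let $\varpi$ be a smooth probability density supported in $[1,2]$, and put
\[
\Phi(v):=M\int\varphi(rv)\varpi(r)\,dr \ .
\]
Then $\Phi$ is a gauge and $M\varphi\leq\Phi\leq2M\varphi$. On $(0,\infty)$ it is smooth, with $0\leq\Phi'\leq\Phi/v$ and $|\Phi^{(k)}|\leq C_k\Phi/v^k$. Define three functions of $\ell\geq1$ by
\[
v'=-\Phi(v),\quad v(1)=1,\qquad\lambda:=\Phi(v),\qquad G:=\lambda/v \ .
\]
\emph{Because \eqref{eq:test} fails, $v(\ell)$ is positive for all $\ell$.} From the bounds on $\Phi$,
\begin{equation}
\label{eq:rates}
\begin{gathered}
G\geq M,\qquad\lambda\geq M\varphi(v),\qquad v\leq e^{-M(\ell-1)},\\
|\lambda'|\leq G\lambda,\qquad|G'|\leq G^2,\qquad|v^{(k)}|\leq C_k\,vG^k .
\end{gathered}
\end{equation}
Call a function of $\ell$ \emph{moderate} if it is $O(v^{-\delta})$ for every $\delta>0$. Sums and products of moderate functions are moderate. By \eqref{eq:rates}, $\ell$ and $e^{C\sqrt\ell}$ are moderate. By \eqref{eq:growth}, so is $G$.

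Let $T$ be a second large parameter, and set
\[
b(\ell):=\frac1{(T\ell)^3G(\ell)},\qquad\calU:=\{\ell>2,\ |\xi|<b(\ell)\} \ .
\]
For large $T$ the tube $\calU$ lies in the chart and does not meet $\calZ$. Until $M$ and $T$ are fixed, constants in $O(\cdot)$ are independent of both, and $o(1)$ tends to zero as $T\to\infty$, uniformly on $\calU$, for fixed $M$.

Let $g$ be the vector field on $\calU$ given by
\begin{equation}
\label{eq:g}
\dot\ell=v(\ell),\qquad\dot\xi=-\lambda(\ell)\xi \ .
\end{equation}
Since $v'=-\lambda$, its Jacobian in the chart is $-\lambda I+O(\lambda Gb)$. Since $\lambda b\leq v$, its norm is $O(v)$. Passing to Cartesian coordinates conjugates the Jacobian and adds a term $O(|g|)$. Hence
\begin{equation}
\label{eq:dg}
|g|=O(v),\qquad\partial g=\lambda\,\bigl(-I+O(1/M)+o(1)\bigr) \ .
\end{equation}

\subsection{The cooperative coupling}

Define $F$ on $(0,R]$ by $F(R/\ell):=\ell^2v(\ell)$. Then
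\begin{equation}
\label{eq:dF}
F'(R/\ell)=\frac{\ell^4\lambda}{R}\Bigl(1-\frac2{\ell G}\Bigr) \ ,
\end{equation}
and the last factor lies in $[\frac12,1]$. Each derivative of $F$ at $R/\ell$ is bounded by $v$ times a moderate function, so it tends to zero as $\ell\to\infty$. We can therefore extend $F$ to an odd $C^\infty$ function on $\real$, flat at zero, with $F'>0$ elsewhere. From $\varphi(\ell^2v)\leq\ell^2\lambda$ and \eqref{eq:dF},
\begin{equation}
\label{eq:Fgauge}
\varphi(|F(r)|)/F'(r)\to0\qquad\text{as } r\to0 \ .
\end{equation}

Let $q:\Pi\to\real$ be smooth and $1$-Lipschitz, equal to $|y|-1$ for $|y|\geq\frac12$, and negative for $|y|<1$. With $\kappa:=2\sqrt n$, set
\[
h(x):=T^4\bigl[F(\kappa s+q(y))+F(\kappa s-q(y))\bigr] \ .
\]
The function $h$ vanishes on $\Pi$. Its gradient vanishes on $\calZ$, whereas $\partial_sh>0$ off $\calZ$. Moreover $|\nabla_yh|\leq\partial_sh/\kappa$. Thus, for all $i$ and $j$,
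\begin{equation}
\label{eq:background}
[\partial(h\bfe)]_{ij}\geq\frac{\partial_sh}{2n},\qquad\|\partial(h\bfe)\|\leq2\,\partial_sh \ .
\end{equation}
Subadditivity of $\varphi$, the bound $\varphi(T^4r)\leq T^4\varphi(r)$, and \eqref{eq:Fgauge} give
\begin{equation}
\label{eq:backgauge}
\varphi(|h|)\leq\frac{\partial_sh}{2n}\qquad\text{in a neighborhood of }\calZ \ .
\end{equation}

Across the tube, $h$ is almost linear. Indeed, on $\calU$ we have $q(y)\pm\kappa s=R/\ell+O(b)$. These numbers equal $R/\ell_\pm$, with
\[
\ell_\pm-\ell=O(\ell^2b)=o(1)/G(\ell) \ .
\]
By \eqref{eq:rates}, $|(1/G)'|\leq1$ and $|(\log\lambda)'|\leq G$. So the values of $G$, $\lambda$ and $v$ at $\ell_\pm$ are $1+o(1)$ times their values at $\ell$. Put $m(\ell):=2\kappa T^4F'(R/\ell)$. By \eqref{eq:dF}, $m$ is comparable to $(T\ell)^4\lambda$. Since $F'$ is even,
\begin{equation}
\label{eq:hlinear}
\nabla h=m\,(\bfe+o(1)),\qquad h=ms\,(1+o(1))\qquad\text{on }\calU \ .
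\end{equation}
The second formula follows from the first by integration in $s$.

\subsection{Verification of the geometric conditions}

Fix a smooth $\zeta:\real\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. On $\calU$ define
\begin{align*}
\chi&:=\zeta(\ell-3)\,\zeta\bigl(3-4|\xi|/b\bigr) \ ,\\
\tau&:=\zeta(\ell-4)\,\zeta\Bigl(\frac1{\sqrt{T\ell}}\log\frac b{2|\xi|}\Bigr),
\qquad\nu:=\Bigl(\frac\lambda{2m}\Bigr)^{\tau} ,
\end{align*}
where the second factor of $\tau$ is $1$ at $\xi=0$. Outside $\calU$ put $\chi:=0$ and $\nu:=1$. Consider
\begin{equation}
\label{eq:f0}
f^0:=\chi\,g+\nu h\,\bfe \ .
\end{equation}
For large $T$ we have $\nu m\geq\lambda/2$ on $\calU$. Also, $\nu=1$ wherever $\nabla\chi\neq0$. On the \emph{core}
\begin{equation}
\label{eq:core}
\ell\geq5,\qquad|\xi|\leq a(\ell):=\tfrac12\,b(\ell)\,e^{-\sqrt{T\ell}} \ ,
\end{equation}
we have $\chi=1$ and $\nu m=\lambda/2$.

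[\textbf{(i)} the Jacobian in the tube]
From $|b'|/b=O(G)$ we obtain $|\nabla\chi|=O(1/b)$. Hence $|g|\,|\nabla\chi|=O((T\ell)^3\lambda)$. Since this product vanishes unless $\nu=1$,
\begin{equation}
\label{eq:cut1}
|g|\,|\nabla\chi|=o(1)\,\nu m \ .
\end{equation}
By \eqref{eq:dF}, the function $\log(\lambda/(2m))$ is $O(\log(T\ell))$ and its derivative is $O(1)$. Furthermore, $|\xi|\,|\nabla\tau|=O(b+(T\ell)^{-1/2})$. It follows that
\begin{equation}
\label{eq:cut2}
|\xi|\,|\nabla\log\nu|=O\Bigl(\frac{\log(T\ell)}{\sqrt{T\ell}}\Bigr)=o(1) \ .
\end{equation}
By \eqref{eq:hlinear} and \eqref{eq:cut2}, $\nabla(\nu h)=\nu m\,(\bfe+o(1))$. Combining this with \eqref{eq:dg}, \eqref{eq:cut1} and $\lambda\leq2\nu m$ gives
\begin{equation}
\label{eq:jac}
\partial f^0=-\chi\lambda I+\nu m\,\bigl(\bfe\bfe^T+O(1/M)+o(1)\bigr) \ .
\end{equation}

[\textbf{(ii)} the speed in the tube]
Let $Q:=2\nu m/\lambda\geq1$. Then $|f^0|\leq O(v)+2\nu mb=O(Qv)$. Since $\varphi(v)/v$ is nonincreasing, \eqref{eq:rates} yields
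\begin{equation}
\label{eq:speed}
\varphi(|f^0|)=O(Q\varphi(v))=O(1/M)\,\nu m \ .
\end{equation}

We now fix $M$ large, and then $T$ large. All entries of $\bfe\bfe^T$ equal $1/n$. By \eqref{eq:hlinear}, \eqref{eq:jac} and \eqref{eq:speed}, we can arrange that on $\calU$, for all $i\neq j$,
\begin{equation}
\label{eq:tube}
\begin{gathered}
\partial_{x_j}f^0_i\geq\frac{\nu m}{2n}\geq\varphi(|f^0|) \ ,\\
\|\partial f^0\|\leq4\nu m,\qquad|h|\leq\tfrac32m|s| \ .
\end{gathered}
\end{equation}

[\textbf{(iii)} smoothness]
The difference $f^0-h\bfe$ vanishes outside $\{\ell\geq3,\ |\xi|\leq3b/4\}$. The union of this set with $\calZ_0$ is closed, so $f^0$ is smooth off $\calZ_0$. On $\calU$, every derivative of $\chi$ and $\nu$ is bounded by a polynomial in $\ell$, $G$ and $1/a$, hence by a moderate function. The functions $g$ and $h$, and each of their derivatives, are bounded by $v$ times a moderate function. Therefore every derivative of $f^0-h\bfe$ is $O(v^{1/2})=O(e^{-\ell})$ on $\calU$, where the distance to $\calZ_0$ is comparable to $1/\ell$. It follows that $f^0-h\bfe$ is $C^\infty$ on $\real^n$ and flat on $\calZ_0$.

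In particular, $f^0$ and $\partial f^0$ vanish on $\calZ$. Outside $\calU$, they agree with $h\bfe$ and $\partial(h\bfe)$. By \eqref{eq:background}, \eqref{eq:backgauge} and \eqref{eq:tube}, the margin of $f^0$ satisfies
\begin{equation}
\label{eq:summary}
\begin{gathered}
\mu>0\quad\text{off }\calZ,\qquad\mu\geq\|\partial f^0\|/(8n)\quad\text{on }\real^n,\\
\mu\geq\varphi(|f^0|)\quad\text{in a neighborhood of }\calZ \ .
\end{gathered}
\end{equation}

\subsection{An open set of nonconvergent trajectories}

On the core \eqref{eq:core}, the system $\dot x=f^0(x)$ reads
\[
\dot\ell=v,\qquad\dot\xi'=-\lambda\xi',\qquad\dot s=-\lambda s+\frac\lambda{2m}h \ .
\]
By \eqref{eq:tube}, $\frac d{dt}|\xi|^2\leq-\frac\lambda2|\xi|^2$, whereas $\frac d{dt}v=-\lambda v$. Thus $|\xi|\,v^{-1/4}$ does not increase. Since $1/a$ is moderate, for every sufficiently small $\delta>0$ the open set
\[
\calH_\delta:=\{\ell>5,\ |\xi|<\delta\,v(\ell)^{1/4}\}
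\]
is contained in the core, and is therefore forward invariant. In $\calH_\delta$ we have $\ell(t)\to\infty$, because $0<v\leq1$, and $\xi(t)\to0$. Hence every point of $\calH_\delta$ has $\omega$-limit set $\calZ_0$.

\subsection{Enlarging the basin}

It remains to steer most of a cube into $\calH_\delta$. We use terms with diagonal Jacobian, which leave the margin unchanged.

[\textbf{(i)} an entrance to the tube]
Let $p:=\Gamma(6)$, $\sigma_i:=\operatorname{sign}z_i$, and
\[
u_i(x):=\sigma_i(x_i-p_i),\qquad\calO:=\{x\,|\,u_i(x)\leq0\ \ \forall i\} \ .
\]
For $\ell\leq R$ we have $u_i(\Gamma(\ell))=R|z_i|(1/\ell-1/6)$. On the ball $|x|\leq2$, which contains $\calZ$ and $\Gamma([R,\infty))$, we have $u_i<-1$. So for each $\ell_*>6$ there is $\delta>0$ with $\calH_\delta\cap\{\ell\geq\ell_*\}\subseteq\calO$.

The vector $f^0(p)$ is a negative multiple of $z$. Hence there are a ball $B$ around $p$ and $c_1>0$ such that $\sigma_if^0_i\leq-c_1$ on $B$ for all $i$. We claim that $p$ has a neighborhood $W\subseteq B\cap\calH_\delta$, for some small $\delta$, such that trajectories of $f^0$ from $W\cap\calO$ stay in $\calO$. Choose $t_0>0$ and $\ell_*>6$ so that all trajectories starting near $p$ stay in $B$ up to time $t_0$ and satisfy $\ell(t_0)\geq\ell_*$. Then choose $\delta$ as above, and $W$ small. Up to time $t_0$ each $u_i$ decreases, and afterwards the trajectory lies in $\calH_\delta\cap\{\ell\geq\ell_*\}$. This proves the claim.

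[\textbf{(ii)} the cube]
Take $R_0>1$ such that $u_i>1-R_0$ on the closure of $\calU\cup B\cup\calZ$, for all $i$. Take $R_1>0$ with $(R_1/(R_0+R_1))^n>1-\varepsilon$. Let $D:\real\to\real$ be smooth, negative on $(-\infty,1-R_0)$, zero on $[1-R_0,0]$, and positive on $(0,\infty)$. Define
\begin{align*}
f_i&:=f^0_i-A\,\sigma_iD(u_i) \ ,\\
\calQ&:=\{x\,|\,-R_0\leq u_i(x)\leq R_1\ \ \forall i\} \ .
\end{align*}
For large $A$, $f$ points strictly inward on the boundary of the cube $\calQ$. It coincides with $f^0$ near $\calZ$ and on $\calH_\delta\cap\calO$. By \textbf{(i)}, every trajectory of $f$ that reaches $W\cap\calO$ has $\omega$-limit set $\calZ_0$.

Let $V:=\max_{\calQ}|f^0|$. Choose $\eta\in(0,R_1)$ so small that $W$ contains all points with $|u_i|\leq\eta(1+V/c_1)$ for every $i$. Put $t_1:=\eta/V$ and $t_2:=t_1+\eta/c_1$. Increase $A$ so that $AD\geq V+R_1/t_1$ on $[\eta,R_1]$.

Consider a trajectory with $0<u_i(0)<R_1$ for all $i$. Whenever $u_i\geq\eta$ we have $\dot u_i\leq-R_1/t_1$, so $u_i(t)\leq\eta$ for $t\geq t_1$. Whenever $u_i\leq0$ we have $\dot u_i\geq-V$, so $u_i(t)\geq-Vt$ for $t\geq0$. The trajectory therefore lies in $W$ during $[t_1,t_2]$. There $\dot u_i\leq-c_1$, and at time $t_2$ it belongs to $W\cap\calO$. These initial conditions form an open set that fills a fraction greater than $1-\varepsilon$ of $\calQ$. This gives \textbf{(c)}.

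[\textbf{(iii)} margin and monotonicity]
The fields $f$ and $f^0$ have the same margin, and they coincide near $\calZ$. Outside a neighborhood of $\calZ$, $\mu$ has a positive lower bound on $\calQ$. So \textbf{(a)} follows from \eqref{eq:summary}.

A trajectory that starts off $\calZ$ never meets it. Along such a trajectory the off-diagonal entries of $\partial f$ are positive, so all entries of $\partial\psi_t$ are positive for $t>0$. If $x,x'\in\calQ$ and $x'-x\in\real^n_+\setminus\{0\}$, the segment from $x$ to $x'$ meets $\Pi\supseteq\calZ$ at most once. Integrating $\partial\psi_t\,(x'-x)$ along this segment gives \textbf{(b)}.

Finally, map $\calQ$ onto $[0,1]^n$ by a translation and the dilation of ratio $1/(R_0+R_1)<1$. This preserves the Jacobian and decreases the speed, so \textbf{(a)}--\textbf{(c)} persist. Theorem~\ref{thm:example} is proved.\hfill$\blacksquare$

\section{Conclusion}

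When conal curves have bounded length and trajectories accumulate in the interior, almost everywhere convergence survives a margin that vanishes at fixed points, as long as the reciprocal of its gauge is integrable at zero. For gauges that satisfy \eqref{eq:growth}, in dimension three or more, this is the exact limit. Beyond it, smoothness and strong monotonicity do not prevent most trajectories from circling forever. The counterexample uses flat functions, and Corollary~\ref{cor:analytic} excludes an analytic system with the same properties. We do not know whether typical bounded trajectories of every analytic strongly monotone flow converge.

\end{document}
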